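# Worst-Case Regret of Item-Fairness Notions in Multi-Sided Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang, Golrezaei and Bouneffouf (2023) study a platform that maximizes revenue while promising each item and each user a fraction of a fair outcome, which it must learn from purchases. The items' fair outcomes maximize a social welfare function. On each locally Lipschitz instance, their algorithm eventually has time-averaged regret $\tilde O(T^{-1/3})$. We ask whether such a guarantee can hold uniformly over instances. We fix at least three items and three user types, measure item outcomes by sales or revenue, and take fairness levels that sum to at most one, with the item level in $(0,1)$. Arrival probabilities and prices are bounded below, but purchase probabilities are not.

For every separable welfare function satisfying two curvature bounds, we determine the minimax regret up to a factor $O(\log^{1/3}T)$. For $\alpha$-fairness with $0<\alpha<1$ it is $\tilde\Theta(T^{-(1-\alpha)/(3-2\alpha)})$. No function in this class that always gives every item some traffic admits uniform regret $O(T^{-1/3})$. The minimax regret is $\tilde\Theta(T^{-1/3})$ for maxmin fairness. It does not vanish for Nash bargaining, Kalai–Smorodinsky fairness, or Hooker–Williams fairness with threshold in $(0,1)$.

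## 1. Introduction

A platform that promises its sellers fair treatment must say what each seller is owed. Chen et al. (2023) propose a flexible answer. The platform picks a social welfare function (SWF) and finds the outcome each item would receive if that function were maximized. It then guarantees each item a fixed fraction of this outcome, makes a similar promise to users, and otherwise maximizes revenue. Maxmin, Nash, Kalai–Smorodinsky (K-S) and Hooker–Williams fairness all fit this framework.

When purchase probabilities are unknown, so are the promised amounts. The algorithm FORM of Chen et al. learns them with revenue and fairness regrets $\tilde O(MN^{1/3}T^{-1/3})$, for $N$ items, $M$ user types and $T$ rounds. The fairness notion does not appear in this rate. It enters through the assumption that the item-fair solution is locally Lipschitz in the instance. The complete statement of their theorem also requires $\log T$ to exceed the Lipschitz constant, which the platform does not know.

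This leaves two questions: (1) *What can a platform guarantee at a given horizon, on all instances at once?* (2) *How does the answer depend on the fairness notion?* We answer both in the model of Section 2, where $N,M\ge3$ are fixed and purchase probabilities may be arbitrarily small.

1. **A lower bound for separable welfare.** Let the SWF be $\sum_i w(O_i)$, with $w'(1)=1$ and the curvature bounds of Assumption 1. Every algorithm has worst-case regret at least a constant times
$$\rho(T)=\sup_{0<s\le1}\ \min\Big\{1,\ \ s\,w'(s),\ \ \big(w'(s)/T\big)^{1/3}\Big\}\tag{1}$$
(Theorem 1). The hard instances depend on $T$, and each satisfies the local Lipschitz assumption of Chen et al.

2. **A matching algorithm.** A variant of FORM has regret $O(\rho(T/\log T))$ uniformly over instances (Theorem 2). It explores most on the user types that buy least. For $\alpha$-fairness with $0<\alpha<1$ and $M\ge5$, heavy exploration is necessary. On some instance, any nearly minimax algorithm makes $\tilde\Omega(T)$ recommendations that the optimal policy never makes (Proposition 1).

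3. **A comparison of standard notions.** Of the four notions named above, only maxmin fairness has vanishing worst-case regret, when the Hooker–Williams threshold lies in $(0,1)$ (Section 4). Every exponent in $(0,1/3)$ is the minimax exponent of some $\alpha$-fair SWF.

### 1.1. Related Works

**Bandits with unknown fairness constraints.** Sinha et al. (2021) prove a cumulative $\Omega(T^{2/3})$ lower bound when the learner must earn a fraction of the best arm's reward at low cost. Procaccia et al. (2024) obtain cumulative regret $\tilde\Theta(T^{2/3})$ under envy-freeness and proportionality constraints. Manupriya et al. (2025) study guarantees relative to each agent's best arm. The exponent $2/3$ reflects the cost of informative actions, as in partial monitoring (Cesa-Bianchi et al. 2006). Our lower bounds use the same testing principle. What is new is that the SWF sets the cost of information, which produces every cumulative exponent from $2/3$ to $1$.

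**Learning social welfare.** Rare rewards are known to make welfare hard to learn. Cousins (2021) shows this for estimating Nash welfare. Zhang et al. (2024) prove that the cumulative regret in Nash welfare grows like $T^{(N-1)/N}$ for $N$ agents. These are the closest precedents for our use of small probabilities. They measure error in the welfare *value*, which is not Lipschitz near zero. Our regrets are measured in sales and revenue, so an error in a rarely purchased item's own outcome is negligible. The difficulty is that item's effect on what its competitors are owed.

Yang et al. (2026) prove stability of generalized-mean allocations when goods are added or removed, and note that agents with small utility create high sensitivity. Our stability lemma concerns sampling error in the valuations and needs no lower bound on utilities. Dütting et al. (2026) prove an impossibility result for $\alpha>1$ in a different problem, prophet inequalities from samples.

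## 2. Preliminaries

We write $\Delta_N$ for the probability simplex, $(v)^+=\max\{v,0\}$, and $\mathrm{kl}$ for the Bernoulli relative entropy. A tilde in asymptotic notation hides powers of $\log T$.

### 2.1. Platform's Recommendation Problem

The model is that of Chen et al. (2023). An instance is $\theta=(p,y,r)$. In each round a user of type $j$ arrives independently with probability $p_j$. If shown item $i$, the user buys it with probability $y_{ij}$, which earns the platform $r_i$. Fix $N,M\ge3$ and $0<\kappa\le1/(3M)$, and let
$$\Theta_\kappa=\{\theta:\ p_j\ge\kappa,\ \ \kappa\le r_i\le1,\ \ 0<y_{ij}<1\ \text{ for all } i,j\}.$$

A policy $x\in\Delta_N^M$ shows item $i$ to type $j$ with probability $x_{ij}$. Its revenue, item outcomes and user outcomes are
$$\mathrm{rev}(x)=\sum_{i,j}r_ip_jy_{ij}x_{ij},\qquad O_i(x)=\sum_jL_{ij}x_{ij},\qquad O^{\mathtt U}_j(x)=\sum_i\psi(y_{ij})x_{ij}.$$
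Items care either about market share, $L_{ij}=p_jy_{ij}$, or about revenue, $L_{ij}=r_ip_jy_{ij}$. All results hold for both choices. The utility function $\psi:[0,1]\to[0,1]$ is known, nondecreasing and 1-Lipschitz.

### 2.2. Fair Solutions

An item-fair solution $f$ maximizes an SWF $W(O_1(x),\dots,O_N(x))$. Its outcomes are denoted $u_i=O_i(f)$. Fix fairness levels $0<\delta^{\mathtt I}<1$ and $0\le\delta^{\mathtt U}\le1-\delta^{\mathtt I}$. The benchmark $x^\star$ solves
$$\max_x\ \mathrm{rev}(x)\quad\text{s.t.}\quad O_i(x)\ge\delta^{\mathtt I}u_i\ \ \forall i,\qquad O_j^{\mathtt U}(x)\ge\delta^{\mathtt U}\max_i\psi(y_{ij})\ \ \forall j.\tag{FAIR}$$
This problem is feasible: follow $f$ with probability $\delta^{\mathtt I}$, and otherwise show the user's favorite item.

Our main results concern the following SWFs.

**Assumption 1.** $W=\sum_iw(O_i)$, where $w$ is twice continuously differentiable on $(0,1]$. Its derivative $\phi=w'$ is positive and normalized by $\phi(1)=1$. There are constants $0<a\le1\le A$ such that
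$$a\le-\phi'(s)/\phi(s)\le A/s\qquad(0<s\le1).$$

Thus absolute inequality aversion is bounded below, and relative inequality aversion is bounded above. The values $w(0)$ and $\phi(0)$ are limits and may be infinite. The assumption covers $\alpha$-fairness, $\phi(s)=s^{-\alpha}$, for every $\alpha>0$ (Mo and Walrand 2000). Nash bargaining is the case $\alpha=1$.

## 3. Minimax Regret for Separable Welfare

### 3.1. Online Setting and Goals

The platform knows everything except $p$ and $y$. In round $t$ it chooses $x_t$ from past observations. It then sees the user's type, draws an item from the corresponding column of $x_t$, and sees whether the item is bought.

As in Chen et al., the revenue regret is
$$\mathcal R(T)=\frac1T\sum_{t=1}^T\big(\mathrm{rev}(x^\star)-\mathrm{rev}(x_t)\big).$$
The fairness regret $\mathcal R_F(T)$ is the largest time-averaged violation of a constraint of (FAIR). For item $i$ this violation is $\frac1T\sum_t(\delta^{\mathtt I}u_i-O_i(x_t))^+$, and likewise for users.

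**Definition 1 (Minimax regret).** The *regret* of an algorithm on $\theta$ is $\max\{\mathbb E_\theta\mathcal R(T),\mathbb E_\theta\mathcal R_F(T)\}$. The minimax regret $\mathcal R^*(T)$ is the infimum over algorithms of the supremum of the regret over $\Theta_\kappa$.

Always $\mathcal R^*(T)\le1$. Below, $c$ and $C$ are positive constants that may change between occurrences. Under Assumption 1 they depend only on $N,M,\kappa,\delta^{\mathtt I},a,A$.

### 3.2. Challenges of Rare Purchases

This subsection gives intuition only. The proofs are in the appendices.

**(1) An item with few sales can claim much traffic.** An item with fair outcome $s$ has welfare weight $\phi(s)$. It can therefore win users from a popular competitor with a purchase probability of only about $1/\phi(s)$. Reaching outcome $s$ in this way takes traffic of about $s\phi(s)$.

**(2) It is hard to learn which competitor gives up that traffic.** Suppose the item is split between two user types, each otherwise served by a different competitor. A relative change $\eta$ in its purchase probabilities moves about $\min\{\eta,s\phi(s)\}$ of fair outcome between the competitors. Detecting the change takes about $\phi(s)/\eta^2$ unprofitable recommendations. Equating this cost with $T\eta$ gives $\eta=(\phi(s)/T)^{1/3}$, the last term in (1).

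### 3.3. Algorithm Description

We keep the design of FORM: solve a relaxed problem for an estimated instance, then add exploration. We change the estimates so that they are more accurate for small probabilities. We also make the exploration rate depend on the user type, since experimenting on users who rarely buy anything costs little. Formula (1) defines $\rho(n)$ for every real $n>0$.

**Algorithm 1.** Set
$$\Lambda=\log(4MNT^2),\qquad K=128N/\kappa^2,\qquad C_0=16N/a+(4+A)MN.$$
Let $\tau_\ell=K\Lambda/2^\ell$ and $\eta_\ell=\rho(1/\tau_\ell)$. All estimates lie in $\Theta_\kappa$ and use the known $r$. Start from any estimate $\hat\theta_0$. Epoch $\ell=0,1,\dots$ consists of rounds $2^\ell,\dots,2^{\ell+1}-1$, truncated at $T$.

1. **Solve a relaxed problem.** Let $\hat x$ solve (FAIR) for $\hat\theta_\ell$, with every right-hand side lowered by $4C_0\eta_\ell$.

2. **Explore according to type.** Let $\hat m_{\ell,j}$ be the largest purchase probability of type $j$ in $\hat\theta_\ell$. Throughout the epoch use
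$$x_{ij}=(1-\epsilon_j)\hat x_{ij}+\frac{\epsilon_j}N,\qquad\epsilon_j=\frac{\eta_\ell}{\eta_\ell+\hat m_{\ell,j}}.$$

3. **Update the estimate.** Let $Y_j$ count the epoch's type-$j$ arrivals, and $Z_{ij}$ their purchases of item $i$. Choose $\hat\theta_{\ell+1}=(\hat p,\hat y,r)$ such that, for all $i,j$,
$$\Big|\sqrt{Y_j}-\sqrt{2^\ell\hat p_j}\Big|\le\sqrt\Lambda,\qquad\Big|\sqrt{Z_{ij}}-\sqrt{2^\ell x_{ij}\hat p_j\hat y_{ij}}\Big|\le\sqrt\Lambda.\tag{2}$$
If no such estimate exists, keep the old one.

The conditions (2) are interval constraints on $\hat p_j$ and $\hat p_j\hat y_{ij}$, so Step 3 is a linear feasibility problem.

### 3.4. Theoretical Analysis

**Theorem 1 (Lower bound).** *Under Assumption 1, $\mathcal R^*(T)\ge c\,\rho(T)$ for all $T\ge1$. For each $T$, the bound holds on a pair of instances near which the item-fair solution is unique and locally Lipschitz.*

**Theorem 2 (Performance of Algorithm 1).** *Under Assumption 1, for all $T\ge3$ and all $\theta\in\Theta_\kappa$, the regret of Algorithm 1 is at most*
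$$C\rho(T/\log T)\le C(\log T)^{1/3}\rho(T).$$

The proofs are in Appendices B and C. Theorem 1 does not contradict Chen et al., who fix the instance before letting $T$ grow. It shows when their bound cannot be made uniform, whatever the algorithm.

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *The item-fair solution gives every item positive traffic on every instance if and only if $\phi(0)=\infty$. In that case $T^{1/3}\mathcal R^*(T)\to\infty$.*
2. *If $\phi(0)<\infty$, then $\mathcal R^*(T)=\tilde\Theta(T^{-1/3})$.*
3. *$\mathcal R^*(T)\to0$ if and only if $s\phi(s)\to0$ as $s\to0$.*

### 3.5. Extension to the Amount of Exploration

The exploration step of FORM takes an expected $O(T^{2/3})$ rounds. Algorithm 1 may explore in a constant fraction of all rounds. The next result, proved in Appendix B.3, shows that this can be necessary up to logarithms.

**Proposition 1.** *Suppose Assumption 1 holds and $M\ge5$. For every $n\ge1$ there is an instance with the following property. Any algorithm with worst-case regret below $c\rho(n)$ makes, in expectation on this instance, at least $cn$ recommendations that have probability zero in every optimal solution of (FAIR).*

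For $\alpha$-fairness with $0<\alpha<1$, $\rho$ is a negative power. Worst-case regret $\tilde O(\rho(T))$ then requires $\tilde\Omega(T)$ such recommendations.

## 4. Case Studies on Standard Fairness Notions

Three of the notions considered by Chen et al. are not separable. Maxmin fairness maximizes $\min_iO_i$. K-S fairness gives every item the largest possible common fraction of its ideal outcome $\sum_jL_{ij}$ (Kalai and Smorodinsky 1975). Hooker–Williams fairness maximizes $\sum_i\max\{O_i-\Delta,\min_lO_l\}$ (Hooker and Williams 2012). Our reduction applies to these as well.

**Theorem 3.** *In the model of Section 2, the minimax regrets are as follows. Constants may depend on $\alpha$ and $\Delta$, but not on $\varepsilon$.*

| Fairness notion | $\mathcal R^*(T)$ |
|---|---|
| Maxmin | $\tilde\Theta(T^{-1/3})$ |
| Shifted Nash, $\sum_i\log(\varepsilon+O_i)$ with $0<\varepsilon\le1$ | $\tilde\Theta(\min\{1,(\varepsilon T)^{-1/3}\})$ |
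| $\alpha$-fairness, $0<\alpha<1$ | $\tilde\Theta(T^{-(1-\alpha)/(3-2\alpha)})$ |
| Nash, and $\alpha$-fairness with $1<\alpha<\infty$ | $\Theta(1)$ |
| K-S | $\Theta(1)$ |
| Hooker–Williams, $0<\Delta<1$ | $\Theta(1)$ |

The proof is in Appendix D. For example, the SWF $\sum_i\sqrt{O_i}$ has minimax regret $\tilde\Theta(T^{-1/4})$. Maxmin fairness is the limit of $\alpha$-fairness as $\alpha\to\infty$, yet it is uniformly learnable while no finite $\alpha\ge1$ is. The reason is that under maxmin fairness an item with few sales makes every item's fair outcome small.

## 5. Conclusion and Future Directions

The fairness notion determines how fast a platform can learn to keep its promises in the worst case. Under Assumption 1, the rate is governed by the marginal welfare of items with few sales. Shifting Nash welfare by $\varepsilon$ restores the exponent $1/3$, at a cost of order $\varepsilon^{-1/3}$.

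Our bounds leave a gap of order $(\log T)^{1/3}$, and we have not determined the optimal dependence on $N$ and $M$. We also do not treat markets with two items, a known lower bound on purchase probabilities, or assortments.

# Appendices

Throughout the appendices, $\delta=\delta^{\mathtt I}$.

## A. Properties of Separable Welfare

Integrating Assumption 1 gives
$$a(s'-s)\le\log\frac{\phi(s)}{\phi(s')}\le A\log\frac{s'}s\qquad(0<s\le s'\le1).\tag{3}$$
In particular, $1\le\phi(s)\le s^{-A}$. Definition (1) gives, for $0<n\le n'$,
$$\min\{1,n^{-1/3}\}\le\rho(n)\le1,\qquad\rho(n')\le\rho(n)\le(n'/n)^{1/3}\rho(n').\tag{4}$$

The fair outcomes $u$ are unique by strict concavity. If $\phi(0)=\infty$, they are all positive, because every $L_{ij}>0$ and a little traffic given to an item with outcome zero would increase welfare. Hence the weights $\beta_i=\phi(u_i)\ge1$ are always finite. By concavity, a policy $f$ with outcomes $u$ and finite weights is item-fair if and only if
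$$f_{ij}>0\ \Longrightarrow\ \beta_iL_{ij}=\pi_j,\qquad\text{where }\pi_j=\max_l\beta_lL_{lj}.\tag{5}$$
As in Eisenberg and Gale (1959), $\pi_j$ can be read as the price of type $j$.

## B. Proofs of Theorem 1 and Proposition 1

### B.1. A Reduction to Testing

Revenue regret is signed. An algorithm could ignore an item with a tiny fair outcome and spend the saved revenue on over-serving the others. To rule this out, we add *side* types on which the benchmark serves that item at no cost. The other types are called *main* types.

**Lemma 1.** *Fix any fairness notion. Let $\theta,\theta'\in\Theta_\kappa$ have the same $p$ and $r\equiv1$. Let $f$ be item-fair at $\theta$, and let $u,u'$ be the two vectors of fair outcomes. Suppose that, for some $\lambda\in(0,1]$, $g\ge0$ and $\gamma,D>0$:*

- *(a) On each main type, $y_{2j}\le y_{3j}-g$. Also $(1+\lambda)y_{1j}\le y_{3j}$, with equality if $f_{1j}>0$. For $i\ge4$, $y_{ij}\le y_{3j}$, with equality if $f_{ij}>0$.*
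- *(b) On each side type, $f_{2j}=1$ and $y_{2j}\ge2y_{ij}$ for $i\ne2$. Moreover, $\sum_{j\text{ side}}p_jy_{2j}\ge\delta u_2$.*
- *(c) The matrix $y'$ differs from $y$ only at entries $(2,j)$ with $j$ main, where $\mathrm{kl}(y_{2j},y'_{2j})\le D$. Moreover, $u_1'\ge u_1+\gamma$.*

*Let $Q$ count the recommendations of item 2 to main types. If an algorithm has regret at most $R<\lambda\delta\gamma/12$ on both instances, then*
$$\mathbb E_\theta Q>\frac1{2D}\qquad\text{and}\qquad g\,\mathbb E_\theta Q\le2RT.$$
*Consequently, every algorithm has regret at least $\min\{\lambda\delta\gamma/12,\ g/(4DT)\}$ on one of the two instances. If $D\le1/(2T)$, it has regret at least $\lambda\delta\gamma/12$ on one of them.*

*Proof.* Obtain $x^\circ$ from $f$ by changing only the main types. There, multiply item 1's probability by $\delta$, set item 2's to zero, and give the freed probability to item 3.

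Then $O_1(x^\circ)=\delta u_1$. Item 2's constraint holds by (b), and no other item loses traffic. Every type sees a favorite item with probability at least $1-\delta\ge\delta^{\mathtt U}$. So $x^\circ$ is feasible at $\theta$.

By (a) and (b), $x^\circ$ maximizes $\mathrm{rev}(x)+\lambda O_1(x)$ type by type. Showing item 2 to a main type loses at least $g$ in this objective. Since $\mathrm{rev}(x^\star)\ge\mathrm{rev}(x^\circ)$, every policy $x$ satisfies, at $\theta$,
$$g\sum_{j\text{ main}}p_jx_{2j}\le\mathrm{rev}(x^\star)-\mathrm{rev}(x)-\lambda\big(O_1(x)-\delta u_1\big).\tag{6}$$

Let $X=\frac1T\sum_tO_1(x_t)-\delta u_1$. By (c), $X$ is the same function of the history in both instances. The fairness regret gives $\mathbb E_\theta(-X)^+\le R$. Averaging (6) then gives $g\,\mathbb E_\theta Q\le2RT$ and $\mathbb E_\theta X\le R/\lambda$. Hence $\mathbb E_\theta X^+\le2R/\lambda$.

At $\theta'$, the fairness regret gives $\mathbb E_{\theta'}(\delta\gamma-X)^+\le R$. By Markov's inequality,
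$$\mathbb P_\theta(X\ge\delta\gamma/2)+\mathbb P_{\theta'}(X<\delta\gamma/2)\le\frac{6R}{\lambda\delta\gamma}<\frac12.$$
The two laws of the history thus have total variation distance above $1/2$. Pinsker's inequality and the chain rule give
$$1/2<\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le D\,\mathbb E_\theta Q.$$
The consequences follow from the two bounds on $\mathbb E_\theta Q$ and from $Q\le T$. ∎

### B.2. Proof of Theorem 1

**The instances.** Put
$$v=\frac1{6(N-2)},\qquad\sigma=\frac{3v}4,\qquad\lambda=\frac{av}4.$$
Fix $n\ge1$; the theorem uses $n=T$. In (1), replacing an $s>v/8$ by $v/8$ retains at least a fraction $v/8$ of the minimum. We can therefore choose $s\le v/8$ such that, with $\beta=\phi(s)$,
$$\varrho:=\min\{1,\ s\beta,\ (\beta/n)^{1/3}\}\ge v\rho(n)/16.$$
Let $m=(1-\delta)v\varrho/16$. For $k=1,2$, define $d_k,e_k$ by
$$d_k\,\phi(v/4-d_k)=km,\qquad(N-2)\,e_k\,\phi(v-e_k)=(3-k)m.\tag{7}$$
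The left sides are continuous and increasing, and $\phi\ge1$. So the solutions exist and lie in $(0,2m]\subseteq(0,v/8]$. Write $b_k=\phi(v/4-d_k)$ and $\tilde b_k=\phi(v-e_k)$. By (3),
$$\beta\ge\phi(v/8)\ge b_k\ge\phi(v/4)>(1+\lambda)\phi(v/2)\ge(1+\lambda)\tilde b_k.\tag{8}$$

Instance $\theta^k$ has $r\equiv1$. Types 1 and 2 are main and have probability $1/3$ each. The other types are side types and share the remaining $1/3$ equally. With $\nu>0$ sufficiently small, the purchase probabilities are:

| | Type 1 | Type 2 | Side types |
|---|---|---|---|
| Item 1 | $\sigma$ | $\nu$ | $\nu$ |
| Item 2 | $\sigma b_k/\beta$ | $\tilde b_k/(2\beta)$ | $3(s-3m/\beta)$ |
| Items $3,\dots,N$ | $(1+\lambda)\sigma$ | $1/2$ | $\nu$ |

Since $\varrho\le s\beta$, we have $s-3m/\beta\ge\delta s$. Together with (8), this shows that all entries lie in $(0,1/2]$.

**The item-fair solution.** Give item 2 all side traffic, a fraction $4d_k/v$ of type 1, and a fraction $e_k/v$ of type 2. Give the rest of type 1 to item 1. Split the rest of type 2 equally among items $3,\dots,N$. By (7), the outcomes are
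$$u_1=\frac v4-d_k,\qquad u_2=\Big(s-\frac{3m}\beta\Big)+\frac{km}\beta+\frac{(3-k)m}\beta=s,\qquad u_i=v-e_k\quad(i\ge3).$$
The corresponding weights are $b_k$, $\beta$ and $\tilde b_k$. By (8), for small $\nu$, the pairs attaining the maximum in (5) are exactly the pairs used. So this policy is item-fair.

On this support, a policy is determined by $x_{11},x_{32},\dots,x_{N2}$, and these are determined by the outcomes. The solution is therefore unique. Since $w''<0$, welfare has a negative definite Hessian in these coordinates. The implicit function theorem gives a stationary point that is continuously differentiable in the instance. The unused pairs remain strictly suboptimal nearby, so this point remains the unique item-fair solution. It is thus locally Lipschitz.

**Applying Lemma 1.** Take $\theta=\theta^2$ and $\theta'=\theta^1$. By (8), $y_{21}\le\sigma$ and $y_{22}\le1/(2+2\lambda)$. So (a) holds with $g=\lambda\sigma$. Condition (b) holds for small $\nu$ because $s-3m/\beta\ge\delta s$.

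On $[0,v/8]$, the derivative of $d\mapsto d\,\phi(v/4-d)$ is at most $(1+A)(8/v)^A$. Hence
$$\gamma:=u_1'-u_1=d_2-d_1\ge cm.$$
On $[v/8,1]$, $\log\phi$ is Lipschitz with constant $8A/v$. For $j=1,2$ it follows that $|\log(y_{2j}/y'_{2j})|\le16Am/v\le A$, and so $|y_{2j}/y_{2j}'-1|\le Cm$. Also $y'_{2j}\le\phi(v/8)/\beta\le C/\beta$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{kl}(y_{2j},y'_{2j})\le2y'_{2j}\big(y_{2j}/y'_{2j}-1\big)^2\le Cm^2/\beta=:D.\tag{9}$$

With $n=T$, Lemma 1 gives regret at least $c\min\{\varrho,\ \beta/(\varrho^2T)\}$. This equals $c\varrho$, because $\varrho^3\le\beta/T$. ∎

### B.3. Proof of Proposition 1

Use the construction above with the given $n$ and with $M-4$ side types. Let $\zeta=8m/v\le1/2$. Split each main type into a *light* and a *heavy* type, each of probability $1/6$. Multiply the purchase probabilities by $2\zeta$ on the light type and by $2(1-\zeta)$ on the heavy type. Then reset item 2's probability on both heavy types to $\nu$.

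Item 2's former shares, $4d_k/v$ and $e_k/v$, are at most $\zeta$. Give it these shares divided by $\zeta$ on the light types, and nothing on the heavy types. Allocate the remaining traffic as before. All outcomes are unchanged and (5) still holds, so this policy is item-fair.

Lemma 1 applies with the same $\lambda,\gamma$ and some $g>0$. The instances now differ only on light types, so (9) improves to $D=C\zeta m^2/\beta\le C\varrho^3/\beta\le C/n$. Regret below $c\rho(n)$ therefore forces $\mathbb E_\theta Q\ge cn$. By (6) with $x=x^\star$, no optimal solution shows item 2 to a main type. ∎

## C. Proof of Theorem 2

### C.1. Definitions and Lemmas

The *good event* is that the true instance satisfies (2) in every completed epoch. A binomial variable $Z$ satisfies
$$\mathbb P\Big(\big|\sqrt Z-\sqrt{\mathbb EZ}\big|>\sqrt\Lambda\Big)\le2e^{-\Lambda}$$
(Okamoto 1958). This also follows from Chernoff's bound and $\mathrm{kl}(q,q')\ge(\sqrt q-\sqrt{q'})^2$. Given the earlier epochs, $Y_j$ and $Z_{ij}$ are binomial. A union bound shows that the good event fails with probability at most $1/T$.

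The main step is the following deterministic lemma, proved in Appendix C.3.

**Lemma 2 (Stability of fair outcomes).** *Suppose Assumption 1 holds. Let two instances in $\Theta_\kappa$ have outcome matrices $L,L'$ and fair outcomes $u,u'$. Let $\tau>0$, $\eta=\rho(1/\tau)$ and $\mu_j=\min\{\max_iL_{ij},\max_iL'_{ij}\}$. If*
$$h_{ij}:=\Big(\sqrt{L_{ij}}-\sqrt{L'_{ij}}\Big)^2\le\tau\,(1+\mu_j/\eta)\qquad\text{for all }i,j,\tag{10}$$
*then $\|u-u'\|_\infty\le C_0\eta$.*

### C.2. Proof of Theorem 2

Work on the good event, and let $m_j=\max_iy_{ij}$. By (4), $\eta_0=1$ and $\eta_\ell\le2\eta_{\ell+1}$.

**(1) Accuracy of the estimates.** Both $\theta$ and $\hat\theta_{\ell+1}=(\hat p,\hat y,r)$ satisfy (2), and $x_{ij}\ge\epsilon_j/N$. Hence
$$\Big(\sqrt{\hat p_j\hat y_{ij}}-\sqrt{p_jy_{ij}}\Big)^2\le\frac{4N\Lambda}{2^\ell\epsilon_j}=\frac{\kappa^2\tau_\ell}{32}\Big(1+\frac{\hat m_{\ell,j}}{\eta_\ell}\Big).\tag{11}$$
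The same bound holds for $(\sqrt{\hat p_j}-\sqrt{p_j})^2$.

If $\eta_\ell<1$, then $\tau_\ell\le\eta_\ell^3$ by (4), so the bound is at most $\kappa^2\eta_\ell^2/16$. Thus $|\hat p_j\hat y_{ij}-p_jy_{ij}|$ and $|\hat p_j-p_j|$ are at most $\kappa\eta_\ell/2$. Since $p_j\ge\kappa$ and $M\kappa\le1$, the estimate $\hat\theta_{\ell+1}$ has error at most $\eta_\ell$ in:

- every purchase probability;
- the revenue, item outcomes and user outcomes of every policy.

If $\eta_\ell=1$, this is trivial. It follows that, for every $\ell\ge0$, $\hat\theta_\ell$ has error at most $2\eta_\ell$ in these quantities.

**(2) Accuracy of the fair outcomes.** Define $\mu_j$ as in Lemma 2 for the pair $\theta,\hat\theta_{\ell+1}$. Step (1) gives
$$\hat m_{\ell,j}\le\min\{m_j,\hat m_{\ell+1,j}\}+3\eta_\ell\le\mu_j/\kappa^2+3\eta_\ell.$$
Since $r_i\le1$, (11) now implies (10) with $\tau=\tau_\ell$. By Lemma 2, the fair outcomes of $\hat\theta_{\ell+1}$ have error at most $C_0\eta_\ell$. So, for every $\ell\ge0$, those of $\hat\theta_\ell$ have error at most $2C_0\eta_\ell$.

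**(3) Regret in one epoch.** By Steps (1) and (2), the slack of any policy in any constraint differs by at most $4C_0\eta_\ell$ between $\theta$ and $\hat\theta_\ell$. So $x^\star$ is feasible for the relaxed problem, and $\mathrm{rev}(\hat x)\ge\mathrm{rev}(x^\star)-4\eta_\ell$. Also, $\hat x$ violates each true constraint by at most $8C_0\eta_\ell$.

Exploration lowers revenue and each item outcome by at most $\sum_jp_j\epsilon_jm_j$. It lowers user $j$'s outcome by at most $\epsilon_j(\psi(m_j)-\psi(0))\le\epsilon_jm_j$. Since $m_j\le\hat m_{\ell,j}+2\eta_\ell$, we have $\epsilon_jm_j\le2\eta_\ell$. In each round of the epoch, the revenue loss and all violations are therefore at most $9C_0\eta_\ell$.

**(4) Summing over epochs.** Every epoch has $2^\ell\le T$, and $\log T\le\Lambda\le C\log T$. By (4), $\eta_\ell\le C(T/2^\ell)^{1/3}\rho(T/\log T)$. Allowing for failure of the good event, the regret is at most
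$$\frac1T+C\rho(T/\log T)\sum_{\ell:\,2^\ell\le T}\Big(\frac{2^\ell}T\Big)^{2/3}\le C\rho(T/\log T).$$
The second inequality in the theorem follows from (4). ∎

### C.3. Proof of Lemma 2

The idea is to isolate a set of items whose weights rise by more than all the others. Such a set can lose very little traffic, measured at the new prices.

We may assume $\eta\le1/(16N)\le1/48$, since otherwise $C_0\eta\ge1$. By the definition of $\eta$,
$$s\phi(s)>\eta\ \Longrightarrow\ \phi(s)\tau\le\eta^3.\tag{12}$$
Taking $s=1$ gives $\tau\le\eta^3$. Let $(f,\beta,\pi)$ and $(f',\beta',\pi')$ satisfy (5) for the two instances, and let $O'_i$ denote outcomes under $L'$.

**Step 1: Valuable assignments have small relative error.** We claim that
$$f_{ij}\pi_j>\eta\ \Longrightarrow\ L'_{ij}\ge e^{-3\eta}L_{ij},\tag{13}$$
and likewise with the instances exchanged.

Indeed, $\beta_iu_i\ge f_{ij}\pi_j>\eta$, so $\beta_i\tau\le\eta^3$ by (12). Also $\pi_j>\eta$, and $\pi_j\ge\mu_j$ because all weights are at least one. By (10),
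$$\beta_ih_{ij}\le\eta^2(\eta+\mu_j)\le2\eta^2\pi_j=2\eta^2\beta_iL_{ij}.$$
Thus $L'_{ij}\ge(1-\sqrt2\eta)^2L_{ij}\ge e^{-3\eta}L_{ij}$, using $\eta\le1/48$.

**Step 2: A gap in the weight changes.** Suppose the lemma fails. By symmetry, assume $d:=u_k-u'_k>C_0\eta$ for some item $k$. Put $\xi_i=\log(\beta_i'/\beta_i)$. By (3), $\xi_k\ge ad>8N\eta$.

One of the $N$ intervals $(8q\eta,\,8(q+1)\eta]$, $q=0,\dots,N-1$, contains none of the other $N-1$ numbers $\xi_i$. Let $S$ be the set of items whose $\xi_i$ lies above that interval. Then $k\in S$, and for $i\in S$ and $l\notin S$,
$$\xi_i>8\eta,\qquad\xi_i-\xi_l>8\eta,\qquad\xi_l+3\eta\le1/2.\tag{14}$$

**Step 3: The set $S$ loses little traffic.** Let $F_j=\sum_{i\in S}(f_{ij}-f'_{ij})$. We claim that $F_j\pi'_j\le2N\eta$ for every $j$.

Suppose not. There are $i\in S$ and $l\notin S$ with $f_{ij}\ge F_j/N$ and $f'_{lj}\ge F_j/N$. Since $f'_{lj}\pi'_j>\eta$, (13) and (14) give
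$$\pi_j\ge\beta_lL_{lj}\ge e^{-\xi_l-3\eta}\pi'_j\ge\pi'_j/2.$$
It follows that $f_{ij}\pi_j>\eta$. Applying (13) again,
$$\pi'_j\ge\beta'_iL'_{ij}\ge e^{\xi_i-3\eta}\pi_j\ge e^{\xi_i-\xi_l-6\eta}\pi'_j>\pi'_j.$$
This contradiction proves the claim.

Now $\beta'_iL'_{ij}\le\pi'_j$, with equality on the support of $f'$. Therefore
$$\sum_{i\in S}\beta'_i\big(O'_i(f)-u'_i\big)\le\sum_j\pi'_jF_j\le2MN\eta.\tag{15}$$

**Step 4: Bounding each summand from below.** Let $H=(M+1)\tau/\eta$. Since $\sum_j\mu_j\le1$, (10) gives $\sum_jh_{ij}\le H$. By the Euclidean triangle inequality,
$$\sqrt{O'_i(f)}\ge\sqrt{u_i}-\sqrt H.\tag{16}$$
We also use $X-Y\ge2\sqrt Y(\sqrt X-\sqrt Y)$, valid for $X,Y\ge0$.

For item $k$, these inequalities and $H\le(M+1)\eta^2$ give
$$O'_k(f)\ge u_k-2\sqrt H\ge u_k-MN\eta.$$
Since $\beta'_k\ge1$ and $d>MN\eta$, its summand in (15) is at least $d-MN\eta$.

Consider any other $i\in S$. If $\beta'_iu'_i\le\eta$, its summand is at least $-\eta$. Otherwise (12) gives $\beta'_iH\le(M+1)\eta^2$. By (3) and (14), $\sqrt{u_i}\ge(1+4\eta/A)\sqrt{u'_i}$. Then (16) yields
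$$O'_i(f)-u'_i\ge\frac{8\eta}Au'_i-2\sqrt{u'_iH}\ge-\frac{AH}{8\eta},$$
so the summand is at least $-A(M+1)\eta/8$. In both cases it is at least $-(1+AM)\eta$.

Substituting these bounds into (15) gives
$$d\le3MN\eta+N(1+AM)\eta\le(4+A)MN\eta.$$
This contradicts $d>C_0\eta$. ∎

## D. Proofs of Corollary 1 and Theorem 3

### D.1. Proof of Corollary 1

If $\phi(0)=\infty$, all fair outcomes are positive by Appendix A. If $\phi(0)<\infty$, take $r\equiv1$ and $y_{1j}<y_{2j}/\phi(0)$ for all $j$. Then (5) gives item 1 no traffic.

For each fixed $s$ and all large $n$, the last term in (1) is the smallest. Also $\rho(n)\le(\phi(0)/n)^{1/3}$. Hence $n^{1/3}\rho(n)\to\phi(0)^{1/3}$, and Theorems 1 and 2 give the rates in parts 1 and 2.

For part 3, every $s_0\in(0,1]$ satisfies
$$\rho(n)\le\max\Big\{\sup_{s\le s_0}s\phi(s),\ (\phi(s_0)/n)^{1/3}\Big\}.$$
So $\rho(n)\to0$ if $s\phi(s)\to0$. Otherwise $s\phi(s)$ is bounded away from zero along a sequence $s\to0$. Along that sequence $\phi(s)\to\infty$, so $\rho$ is bounded away from zero. Theorems 1 and 2 finish the proof. ∎

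### D.2. Proof of Theorem 3

**Separable notions.** It suffices to compute $\rho(n)$ for $n\ge1$.

For $0<\alpha<1$, the increasing term $s^{1-\alpha}$ meets the decreasing term $(s^{-\alpha}/n)^{1/3}$ at $s=n^{-1/(3-2\alpha)}$. So $\rho(n)=n^{-(1-\alpha)/(3-2\alpha)}$. For $\alpha\ge1$, letting $s\to0$ gives $\rho(n)=1$.

For shifted Nash welfare, $\phi(s)=(1+\varepsilon)/(s+\varepsilon)$ satisfies Assumption 1 with $a=1/2$ and $A=1$. The bound $\phi\le2/\varepsilon$ and the choice $s=\varepsilon$ show that $\rho(n)$ is within a factor 2 of $\min\{1,(\varepsilon n)^{-1/3}\}$.

In the remaining constructions, $r\equiv1$ and the arrival probabilities are those of Appendix B.2. For maxmin and K-S fairness the main and side types are also the same, so the main types have total probability $2/3$. On these main types, item 1 has purchase probability $1/4$ and items $3,\dots,N$ have $1/2$. We take $\lambda=1$ in both cases.

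**Maxmin, upper bound.** Since $L>0$, an item above the minimum outcome could pass some traffic to all the others. So every fair outcome equals $\max_x\min_iO_i(x)$. Run Algorithm 1 with $a=A=1$ and $\rho(n)=\min\{1,n^{-1/3}\}$, which satisfies (4). Step (1) of Appendix C.2 bounds the error in $O_i(x)$ uniformly in $x$. This gives the conclusion of Step (2) without Lemma 2. Steps (3) and (4) are unchanged.

**Maxmin, lower bound.** Let item 2 have purchase probability $s\in[1/8,1/4]$ on main types and $\delta/N$ on side types. The other items have a small probability $\nu$ on side types. Give item 2 all side traffic, and divide the main traffic so that all items have the same outcome $z$. This requires
$$2Nz+\frac{z-\delta/(3N)}s=\frac23,\qquad\text{so}\qquad z=\frac1{3N}\cdot\frac{2Ns+\delta}{2Ns+1}\in\Big(\frac\delta{3N},\frac1{3N}\Big).$$
The policy has equal outcomes and maximizes $4O_1+O_2/s+2\sum_{i\ge3}O_i$. It is therefore maxmin fair. Condition (b) holds because $\delta z\le\delta/(3N)$.

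Take $s=1/8$ for $\theta$ and $s=(1+T^{-1/3})/8$ for $\theta'$. Since $dz/ds\ge c$, Lemma 1 applies with $g=1/4$, $\gamma\ge cT^{-1/3}$ and $D=T^{-2/3}$. It gives regret at least $cT^{-1/3}$.

**K-S fairness.** Fix $0<h<1/(N-1)$. Let item 2 have purchase probability $\nu$ on side types and $\nu(1-h)/(2h)$ on main types. The side types then supply a fraction $h$ of its ideal outcome. Every other item's side probability is $\nu^2$ times its main probability.

Give item 2 all side traffic. Divide the main traffic so that every item receives the same fraction $\chi$ of its ideal outcome. This requires
$$(N-1)\Big(1+\frac{\nu^2}2\Big)\chi+\frac{\chi-h}{1-h}=1.$$
As $\nu\to0$, $\chi$ tends to $1/(N-(N-1)h)$. This limit is strictly increasing in $h$ and lies strictly between $h$ and $1/(N-1)$. So the policy exists for small $\nu$. It maximizes $\sum_iO_i/y_{i1}$, so it is the K-S solution.

Take $h=\delta/(N-1)$ for $\theta$ and $h=(1+\delta)/(2N-2)$ for $\theta'$. At $\theta$ we have $\delta\chi\le h$, which gives (b). Since $u_1=\chi(1+\nu^2/2)/6$, the gap $\gamma$ tends to a positive constant as $\nu\to0$, while $D\to0$. Choose $\nu$ so small that $D\le1/(2T)$. Lemma 1 with $g=0$ gives regret at least $c$.

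**Hooker–Williams fairness.** Let all types be main and identical, with purchase probabilities $y_i$. Set $y_3=h:=(1+\Delta)/2$ and $y_i<h$ for $i\ne3$. The maxmin value is $z=(\sum_i1/y_i)^{-1}$.

A policy with minimum outcome $t\in[0,z]$ satisfies $\sum_i(O_i-t)\le h(1-t/z)$. Its welfare is therefore
$$Nt+\sum_i(O_i-t-\Delta)^+\le Nt+\big(h(1-t/z)-\Delta\big)^+.$$
The right side is convex in $t$. At $t=0$ it equals $h-\Delta$, which is attained only by always showing item 3. At $t=z$ it equals $Nz$, which is attained by equal outcomes. So the first policy is item-fair when $Nz<h-\Delta$, and the second when $Nz>h-\Delta$. In both cases the fair outcomes are unique.

Choose $s\in(0,h)$ with $N/(1/h+(N-1)/s)=h-\Delta$. Let $y_i=s$ for $i\notin\{2,3\}$. Take $y_2=s-\nu$ in $\theta$ and $y_2=s+\nu$ in $\theta'$. Then $u_1=u_2=0$ and $u'_1>(h-\Delta)/N$.

For small $\nu$, Lemma 1 applies with $\lambda=\min\{1,h/s-1\}$, $g=0$, $\gamma=(h-\Delta)/N$ and $D\le1/(2T)$. The regret is at least a positive constant independent of $T$. ∎
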